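# A short proof of restricted global convergence for a third-order iterative process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezquerro, Hernández-Verón and Magreñán proved that a Chebyshev-type process in Banach spaces converges from every point of a ball centered at an auxiliary point. They assume that the derivative of the operator is Lipschitz continuous and invertible at that point, and that the radius satisfies three inequalities. We give a short proof without recurrence relations. The contraction principle supplies the solution, and one lemma, applied at the auxiliary point and at the solution, gives both the invariance of the ball and the convergence. Only two of the three inequalities are needed.

*MSC:* 47H10, 65H10, 65J15

*Keywords:* Third-order iterative process; Restricted global convergence; Auxiliary point; Contraction principle

## 1. Introduction

Let $X$ and $Y$ be nonzero Banach spaces, let $\Omega\subseteq X$ be open and convex, and let $F:\Omega\to Y$ be continuously Fréchet differentiable. To solve $F(x)=0$ by iteration, one wants to know that a solution exists and which starting points lead to it. The model answer is the contraction principle:

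> *A contraction of a non-empty closed subset of a Banach space into itself has exactly one fixed point, and its iterates converge to that point from anywhere in the subset.*

For faster methods, the two questions are usually treated apart. A semilocal theorem proves existence but follows a single starting point, while a local theorem covers a ball of starting points but presupposes the solution. A theorem of *restricted global convergence* answers both from data at an auxiliary point $\widetilde x$; see [3] for Newton's method.

Ezquerro, Hernández-Verón and Magreñán [1, Theorem 3] obtained such a theorem for the process

$$
\begin{cases}
y_n=x_n-[F'(x_n)]^{-1}F(x_n),\\
z_n=x_n+p\,(y_n-x_n),\\
x_{n+1}=y_n-\dfrac1{p^2}[F'(x_n)]^{-1}\big((p-1)F(x_n)+F(z_n)\big),\quad n\ge0,
\end{cases}\tag{1}
$$

with $p\in(0,1]$, which was derived from Chebyshev's method in [2]. Their proof expands $F(x_{n+1})$, builds a scalar sequence $\{a_n\}$ from a cubic polynomial, and propagates six inequalities by induction. It then shows that $\{x_n\}$ is a Cauchy sequence whose limit solves the equation. Recurrence relations are also the tool in later work with auxiliary points, such as [5].

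Our aim is to prove the theorem without this construction. We find the solution $x^*$ first, and then compare one step of (1) with an arbitrary point $v$ of the ball. The choice $v=\widetilde x$ keeps the iterates in the ball, and the choice $v=x^*$ makes them converge. The same inequality on the radius serves both purposes, so the hypothesis $a_0<0.7064\ldots$ of [1] can be dropped.

Several ingredients are known. The estimates for $v=\widetilde x$ are those of the initial step in [1, Section 3.1], and the expression of the last correction in (1) as a Taylor remainder comes from [2]. We prove both below. Obtaining a zero as a fixed point of the modified Newton operator, and comparing a Newton iterate with a zero, are classical devices [6,7]. We normalize $F$ as in [8]. The work closest in spirit is [4], which combines fixed point ideas, the Newtonian operator and auxiliary points to study Newton's method for twice differentiable operators. What we add is the observation that the invariance condition of [1] already forces (1) to contract towards the solution.

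We write $B(x,\varrho)=\{v\in X:\|v-x\|<\varrho\}$ and $\overline{B(x,\varrho)}=\{v\in X:\|v-x\|\le\varrho\}$.

## 2. Convergence conditions

The conditions on the operator are those of [1].

**(C1)** At a point $\widetilde x\in\Omega$, the derivative has a bounded inverse $\widetilde\Gamma=[F'(\widetilde x)]^{-1}$, with $\|\widetilde\Gamma\|\le\beta$ and $\|\widetilde\Gamma F(\widetilde x)\|\le\eta$.

**(C2)** There are constants $0\le\widetilde K\le K$ such that, for all $x,v\in\Omega$,
$$\|F'(x)-F'(v)\|\le K\|x-v\|,\qquad \|F'(x)-F'(\widetilde x)\|\le\widetilde K\|x-\widetilde x\|.$$

For $R>0$ with $q:=\widetilde K\beta R<1$, put
$$
\delta=\frac{\eta}{1-q},\qquad L=\frac{K\beta}{1-q},\qquad e=\frac{\eta+(1+q/2)R}{1-q},\qquad C=\frac L2\Big(1+\frac{e^2}{R^2}\Big).
$$
The condition on the radius is the following.

**(C3)** $B(\widetilde x,R)\subseteq\Omega$, $\ q<1$, and $\ \delta+CR^2\le R$.

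The constant $e$ is the same as in [1], and the constant $a_0$ of [1] equals $Le$. Hence
$$\delta+CR^2=\frac{2\eta+K\beta R^2}{2(1-\widetilde K\beta R)}+\frac e2a_0,$$
and the two inequalities in (C3) are exactly conditions (3) and (5) of [1].

We assume $K>0$, so that $C>0$ and $\delta<R$. The trivial case $K=0$ is treated after Theorem 3.

In the two lemmas and in all proofs, we translate so that $\widetilde x=0$, and write
$$B=B(0,R),\qquad G=\widetilde\Gamma F,\qquad T(x)=x-G(x).$$
Replacing $F$ by $G$ changes neither the zeros nor the process (1), and the zeros are the fixed points of $T$. For $x\in B$ we have $\|I-G'(x)\|\le\widetilde K\beta\|x\|\le q$. By the Neumann series, $\Gamma_x=[G'(x)]^{-1}$ exists and $\|\Gamma_x\|\le1/(1-q)$.

**Lemma 1.** *Assume (C1)–(C3).*

*(a) For $x,v\in\Omega$,*
$$\|T(x)-T(v)\|\le\frac q{2R}\big(\|x\|+\|v\|\big)\|x-v\|.$$

*(b) For $x,v\in B$, the remainder $E_x(v)=\Gamma_x\big(G(v)-G(x)\big)-(v-x)$ satisfies*
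$$\|E_x(v)\|\le\frac L2\|v-x\|^2.$$

**Proof.** For (a), integrate $\|T'(w)\|\le(q/R)\|w\|$ along $w=(1-t)v+tx$, using $\|w\|\le(1-t)\|v\|+t\|x\|$. For (b), use that $G'$ has Lipschitz constant $K\beta$ in
$$E_x(v)=\Gamma_x\int_0^1\big(G'(x+t(v-x))-G'(x)\big)(v-x)\,dt.\qquad\blacksquare$$

## 3. Analysis of global convergence

### 3.1. One step of the process

**Lemma 2.** *Assume (C1)–(C3) with $K>0$. From any $x\in B$, one step of (1) produces well-defined points $y,z\in B$ and $x_+\in X$. For every $v\in B$,*
$$(1-q)\|y-x\|\le\|G(v)\|+\Big(1+\frac q2+\frac{\|v\|}{2R}\Big)\|x-v\|,\tag{2}$$
$$\|x_+-v\|\le\frac{\|G(v)\|}{1-q}+\frac L2\Big(\|x-v\|^2+\|y-x\|^2\Big).\tag{3}$$

**Proof.** Since $y-x=-\Gamma_xG(x)$, we have $(1-q)\|y-x\|\le\|G(x)\|$. Write
$$G(x)=G(v)+(x-v)-\big(T(x)-T(v)\big).$$
Then (2) follows from Lemma 1(a), because $\|x\|<R$ and $q<1$.

Next, $y-v=E_x(v)-\Gamma_xG(v)$, so Lemma 1(b) gives
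$$\|y-v\|\le\frac{\|G(v)\|}{1-q}+\frac L2\|x-v\|^2.\tag{4}$$
For $v=0$, this yields $\|y\|<\delta+CR^2\le R$. Thus $y\in B$, $z\in B$ by convexity, and $x_+$ is defined.

Finally, $z-x=-p\,\Gamma_xG(x)$ implies $E_x(z)=\Gamma_x\big((p-1)G(x)+G(z)\big)$. Therefore
$$\|x_+-y\|=\frac{\|E_x(z)\|}{p^2}\le\frac{L}{2p^2}\|z-x\|^2=\frac L2\|y-x\|^2.$$
Adding this to (4) proves (3). ∎

### 3.2. Global convergence

**Theorem 3.** *Assume (C1)–(C3) with $K>0$. Then $F$ has a zero $x^*$ with $\|x^*-\widetilde x\|\le\delta<R$. For every $p\in(0,1]$ and every $x_0\in B(\widetilde x,R)$, the process (1) is well defined, remains in $B(\widetilde x,R)$ and converges to $x^*$. Moreover, $\theta:=C\|x_0-x^*\|<1$ and*
$$\|x_n-x^*\|\le\theta^{2^n}/C,\qquad n\ge0.$$

**Proof.** *Existence.* By Lemma 1(a), $T$ has Lipschitz constant $q<1$ on $B$. It maps $\overline{B(0,\delta)}\subset B$ into itself, since $\|T(x)\|\le\eta+q\delta=\delta$ there. The contraction principle gives a zero $x^*$ with $\|x^*\|\le\delta$. Lemma 1(a) also gives
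$$\|x^*\|\le\|T(0)\|+\|T(x^*)-T(0)\|\le\eta+\tfrac12\|x^*\|,$$
so $\|x^*\|\le2\eta$.

*Invariance.* Let $x\in B$ and take $v=0$ in Lemma 2. Then (2) gives $\|y-x\|\le e$, and (3) gives
$$\|x_+\|<\delta+\frac L2(R^2+e^2)=\delta+CR^2\le R.$$
Hence the process is well defined and remains in $B$.

*Convergence.* Now take $v=x^*$. As $\|x^*\|\le2\eta$, (2) gives
$$\|y-x\|\le\frac{1+q/2+\eta/R}{1-q}\,\|x-x^*\|=\frac eR\,\|x-x^*\|,$$
and (3) gives $\|x_+-x^*\|\le C\|x-x^*\|^2$. Thus $C\|x_n-x^*\|\le\theta^{2^n}$ for all $n$. By (C3),
$$\theta<C(R+\delta)\le\frac{(R-\delta)(R+\delta)}{R^2}\le1.\qquad\blacksquare$$

For $K>0$, this contains [1, Theorem 3]. That result assumes (C1)–(C3) together with $a_0<0.7064\ldots$, and concludes that (1) is well defined and converges to a zero in $\overline{B(\widetilde x,R)}$ from every point of $B(\widetilde x,R)$.

If $K=0$, then $F$ is affine and the last inequality in (C3) reads $\eta\le R$. The zero $x^*=\widetilde x-\widetilde\Gamma F(\widetilde x)$ lies in $\overline{B(\widetilde x,R)}$. Since $y_0=x^*$ and $F(z_0)=(1-p)F(x_0)$, we get $x_n=x^*$ for all $n\ge1$, which is again the conclusion of [1]. When $\eta=R$, the point $x^*$ may lie on $\partial\Omega$, and $F$ must then be read as its affine extension. The statement in [1] needs the same reading, as shown by $F(x)=x-1$ on $\Omega=(-1,1)$ with $\widetilde x=0$ and $R=1$.

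## 4. Uniqueness of solution

Lemma 1(a) also yields [1, Theorem 4], with $R$ replaced by the smaller number $\delta$.

**Theorem 4.** *Under the hypotheses of Theorem 3, $x^*$ is the only zero $v\in\Omega$ of $F$ with $\widetilde K\beta(\delta+\|v-\widetilde x\|)<2$. In particular, it is the only zero in $B(\widetilde x,R)$.*

**Proof.** Both $v$ and $x^*$ are fixed by $T$, so $\|v-x^*\|\le\frac12\widetilde K\beta(\delta+\|v\|)\,\|v-x^*\|$. This forces $v=x^*$. ∎

The next example shows that the discarded condition on $a_0$ does not follow from the others.

**Example 5.** Consider the Chandrasekhar equation in $C[0,1]$,
$$x(s)=1+\frac s8\,x(s)\int_0^1\frac{x(t)}{s+t}\,dt,$$
with $\widetilde x\equiv1$. The constants found in [1, Example 5] are $K=\widetilde K=(\ln2)/4$, $\beta=1/(1-K)$ and $\eta=K\beta/2$. There, the condition on $a_0$ limits the radius to about $1.38785$.

For $R=1.45$ we have $q\approx0.3039$, $\delta\approx0.1506$, $L\approx0.3011$ and $e\approx2.5503$, so that
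$$\delta+CR^2\approx1.4464<R,\qquad a_0=Le\approx0.768.$$
Theorem 3 gives convergence from every point of $B(1,1.45)$, although $a_0>0.7064\ldots$

## 5. A particular case

When the auxiliary point is itself a solution, we obtain a local result with an explicit radius.

**Corollary 6.** *Let $x^*\in\Omega$ be a zero of $F$ at which $F'$ is invertible, with $\|[F'(x^*)]^{-1}\|\le\beta$. Let $F'$ have Lipschitz constant $K>0$ on $\Omega$. If $B(x^*,R)\subseteq\Omega$ and $K\beta R\le0.33$, then (1) converges to $x^*$ from every point of $B(x^*,R)$, for every $p\in(0,1]$.*

**Proof.** Take $\widetilde x=x^*$, $\eta=0$ and $\widetilde K=K$. Then $\delta=0$, $q=K\beta R$, and the last inequality in (C3) becomes
$$\frac{q}{2(1-q)}\left(1+\Big(\frac{1+q/2}{1-q}\Big)^2\right)\le1.$$
The left side increases with $q$ and equals $0.9908\ldots$ at $q=0.33$, so Theorem 3 applies. ∎

With the same constants, the condition on $a_0$ would require $K\beta R<0.301$.

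## 6. Conclusions

Under (C1)–(C3), the restricted global convergence of (1) follows from the contraction principle and a one-step comparison used at two points. The proof needs no expansion of $F(x_{n+1})$, no auxiliary scalar sequence, no Cauchy estimate for the iterates of (1), and no argument that their limit is a solution. The inequality $\delta+CR^2\le R$ keeps the iterates in the ball, and it also makes them converge because $(R-\delta)(R+\delta)\le R^2$. Our error bound is quadratic; for the third order of the process we refer to [2].
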